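\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{dfn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\inner}[1]{\left\langle #1\right\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\supp}{\operatorname{supp}}

\title{Sawtooth Phase Transitions for Reshuffling Kaczmarz Methods\\ With Sparse Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kaczmarz-based iterative hard thresholding (KZIHT) alternates a pass of Kaczmarz iterations with hard thresholding. Jeong and Needell proved that, with step size $N/m$, it recovers every $s$-sparse vector in $\R^N$ from $m\gtrsim s\ln^4N$ rows of a bounded orthonormal system (BOS) sampled without replacement. We determine how much of this guarantee survives when the rows are drawn independently. The answer is not monotone in $m$. For $N^{1-1/d}\ll m\ll N^{1-1/(d+1)}$, the largest recoverable sparsity is $m^d/N^{d-1}$ up to logarithmic factors, so it collapses each time $m$ passes one of $N^{1/2},N^{2/3},N^{3/4},\dots$. Below this threshold the error eventually contracts by $\sum_{j=0}^d(-1)^j/j!+o(1)$ per epoch. Above it the iterates diverge for typical signals.

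We then optimize over all step sizes. The threshold for guarantees that are uniform over signals and starting points becomes $m(m/N)^{2-2/d}$, with upper and lower bounds that match up to logarithmic factors, and it is still not monotone. Finally, for trigonometric polynomials sampled at $N^\alpha$ random points, with any $\alpha\in(0,1)$, we show that KZIHT with step size $N/m$ diverges even on a single frequency.
\end{abstract}

\section{Introduction}

The Kaczmarz method (KZ) solves a linear system one equation at a time, by moving the iterate toward the hyperplane that the equation defines. Strohmer and Vershynin \cite{SV} proved a linear convergence rate when the equations are selected at random. Iterative hard thresholding (IHT) \cite{BD} looks for a sparse solution of an underdetermined system. It alternates gradient steps with truncation to the largest entries, and it converges linearly under the restricted isometry property (RIP).

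Zhang et al.\ \cite{ZYZ} combined the two methods by using a pass of KZ iterations in place of the gradient step. The first guarantees for the resulting method, KZIHT, are due to Jeong and Needell \cite{JN}. They take $m$ distinct random rows of an $N\times N$ bounded orthonormal system (BOS) and visit each row once per epoch with step size $\gamma=N/m$. Since the rows are orthogonal, an epoch equals an IHT step, and $m\gtrsim s\ln^4N$ rows recover every $s$-sparse vector. They also introduce a generalization, KZPT, which has a second step size.

The textbook BOS model draws the rows independently \cite[Chapter 12]{FR}. As is recalled in \cite[Section 3.1]{JN}, sampling with and without replacement are regarded as nearly interchangeable in compressed sensing. One would therefore expect the theorem of \cite{JN} to extend to independent rows. In this paper we show that it does not, and we find what replaces it.

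With step size $N/m$, the recoverable sparsity follows a sawtooth. For example, take $s=N^{0.1}$. With high probability KZIHT succeeds at $m=N^{0.49}$, diverges at $N^{0.52}$, succeeds at $N^{0.60}$, diverges at $N^{0.68}$, and succeeds again at $N^{0.72}$. IHT succeeds in all five cases. The cause is that about $m^j/(j!N^{j-1})$ rows are drawn exactly $j$ times, and an epoch gives each of them a weight of size $N^{j-1}/m^j$. Every multiplicity that occurs thus carries a total weight of order one, and the rarest multiplicity decides the outcome.

Our main result is that no choice of step size removes this behavior. Large steps amplify the repeated rows, while small steps create false fixed points. Balancing the two gives a second sawtooth, which is attained by $\gamma=(N/m)^{1/d}$, where $d$ is the largest multiplicity. The second step size of KZPT does remove the problem, so we obtain a polynomial separation between KZPT and optimally tuned KZIHT.

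Repeated rows can of course be deleted. The failure also occurs without repetitions, however. For trigonometric polynomials sampled at uniformly random points, the rows are almost surely distinct, yet clusters of nearby points make KZIHT diverge already for $s=1$.

\subsection{Organization}

Section \ref{sec:setup} describes the algorithm and the sampling models. Section \ref{sec:fixed} treats the step size $N/m$, first for subsampling with replacement and then for trigonometric samples. Section \ref{sec:opt} optimizes over the step size. Section \ref{sec:related} discusses related work, and Section \ref{sec:concl} concludes.

\subsection{Notation}

A vector with at most $s$ nonzero entries is $s$-sparse. The operator $T_s$ keeps $s$ entries of largest magnitude, with ties broken arbitrarily, and sets the others to zero. We write $\|\cdot\|$ for the Euclidean and operator norms, $[n]=\{1,\dots,n\}$, $v_\Omega$ for $v$ with its entries outside $\Omega$ set to zero, and $\mathbf 1_\Omega$ for the indicator vector of $\Omega$. For a vector $v$ and a symmetric matrix $M$ with principal submatrices $M_{\Omega\Omega}$, let
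\[
\|v\|_{(s)}=\|T_s(v)\|,\qquad \|M\|_{[r]}=\max_{|\Omega|\le r}\|M_{\Omega\Omega}\|.
\]
Both satisfy the triangle inequality. For any $u\in\R^N$, any $2s$-sparse $v$, and any matrix $B$ with $N$ columns,
\begin{equation}\label{eq:facts}
\|u\|_{(s)}\ge\sqrt{s/N}\,\|u\|,\qquad
\|Mv\|_{(s)}\le\|M\|_{[3s]}\|v\|,\qquad
\|B^TBu\|_{(s)}\le\|B^TB\|_{[s]}^{1/2}\|Bu\|.
\end{equation}
Limits are taken as $N\to\infty$, with $m$ and $s$ depending on $N$. We write $f\ll g$ for $f=o(g)$, and ``with high probability'' means with probability tending to one. Constants $c,C>0$ depend only on the fixed parameter $d$ or $\alpha$. Throughout,
\[
q=m/N,\qquad \mu_j=Nq^j=m^j/N^{j-1},\qquad \ell=\ln^5N.
\]

\section{Kaczmarz With Hard Thresholding}\label{sec:setup}

Let $A$ be an $m\times N$ matrix whose rows $A_j$ have norm $\sqrt N$, and let $b=Ax$ with $x$ $s$-sparse. One epoch of KZIHT computes $x^{k+1}$ from $x^k$ as follows.
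\begin{enumerate}
\item Choose a permutation $\tau$ of $[m]$ and set $z=x^k$.
\item For $j=1,\dots,m$, replace $z$ by $z+\frac{\gamma}{N}\,(b_{\tau(j)}-A_{\tau(j)}z)\,A_{\tau(j)}^*$.
\item Set $x^{k+1}=T_s(z)$.
\end{enumerate}
KZPT with period $m$ replaces the last step by $x^{k+1}=T_s(x^k+\lambda(z-x^k))$.

In \cite{JN}, a BOS is a matrix $\Phi\in\R^{N\times N}$ such that $\Phi/\sqrt N$ is orthogonal and $|\Phi_{ij}|\le1$. These conditions force $\Phi_{ij}=\pm1$, so $\Phi$ is an arbitrary Hadamard matrix. Suppose $A$ consists of $m\ge C\delta^{-2}s\ln^4N$ rows of $\Phi$ sampled without replacement, where $\delta<1/2$, and let $\gamma=N/m$. It is shown in \cite[Section 3.1]{JN} that, with high probability,
\begin{equation}\label{eq:JN}
\|x^k-x\|\le(2\delta)^k\|x^0-x\|.
\end{equation}
The algorithm there starts at $x^0=0$, and the proof applies to every $s$-sparse $x^0$.

We study two models with independent rows.
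\begin{itemize}
\item \emph{Subsampling with replacement.} The rows of $A$ are drawn independently and uniformly from the rows of $\Phi$.
\item \emph{Trigonometric samples.} $A_{jn}=e^{2\pi\mathrm{i}nt_j}$ for $0\le n<N$, where $t_1,\dots,t_m$ are independent and uniform on $\R/\mathbb Z$.
\end{itemize}
Both satisfy the RIP, so IHT succeeds in both as soon as $s\ell\ll m$.

\begin{lem}[Theorem 12.31 in \cite{FR}]\label{lem:RIP}
There is a universal constant $C_0$ with the following property. In either model, if $\delta\in(0,1)$ and $m\ge C_0\delta^{-2}r\ln^4N$, then $\|m^{-1}A^*A-I\|_{[r]}\le\delta$ with probability at least $1-N^{-\ln^3N}$.
\end{lem}

\section{Convergence and Divergence of KZIHT}\label{sec:fixed}

We begin with the multi-step identity of \cite{JN}, adapted to repeated rows. Suppose the rows of $A$ are rows of $\Phi$. Let $n_j$ be the number of rows of $\Phi$ that occur exactly $j$ times in $A$. Let $B_j$ be the $n_j\times N$ matrix that lists each of them once, and let $G_j=B_j^TB_j$.

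\begin{lem}\label{lem:multi}
For every permutation $\tau$, one epoch of KZIHT is
\begin{equation}\label{eq:iter}
x^{k+1}=T_s\big(x^k+H(x-x^k)\big),
\end{equation}
where $H=\sum_{j\ge1}w_jG_j$ and $w_j=(1-(1-\gamma)^j)/N$. Every diagonal entry of $H$ equals $\eta:=\sum_jw_jn_j$, and
\begin{equation}\label{eq:pyth}
\|Hv\|^2=N\sum_jw_j^2\|B_jv\|^2\qquad\text{for all }v\in\R^N.
\end{equation}
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:multi}]
Let $\phi_i^T$ be the rows of $\Phi$. The matrices $P_i=\phi_i\phi_i^T/N$ are mutually orthogonal projections, and a KZ iteration with row $\phi_i^T$ multiplies the error by $I-\gamma P_i$. If this row occurs $c_i$ times, the pass multiplies the error by
\[
\prod_i(I-\gamma P_i)^{c_i}=I-\sum_i\big(1-(1-\gamma)^{c_i}\big)P_i=I-H.
\]
The other two claims follow from $\Phi_{ij}=\pm1$ and the orthogonality of the rows.
\end{proof}

\subsection{Bounded Orthonormal Systems Subsampled With Replacement}

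Fix an integer $d\ge1$ and suppose that
\begin{equation}\label{eq:regime}
N^{1-1/d}\ll m\ll N^{1-1/(d+1)},\qquad\text{that is,}\qquad \mu_d\to\infty\ \text{ and }\ \mu_{d+1}\to0.
\end{equation}
In particular, $q\ll N^{-1/(d+1)}$ is smaller than every power of $1/\ell$. If $d=1$, then with high probability no row is repeated and \eqref{eq:JN} applies. The following theorem covers the other cases.

\begin{thm}\label{thm:saw}
Let $A$ be subsampled with replacement, assume \eqref{eq:regime} with $d\ge2$, and let $\gamma=N/m$. Put $\rho_d=\sum_{j=0}^d(-1)^j/j!$.
\begin{enumerate}
\item[(a)] Suppose $s\ell\ll\mu_d$. With high probability, for all $s$-sparse $x$ and $x^0$ we have $\|x^k-x\|\le2e^{-ck}\|x^0-x\|$ for all $k$. Moreover, for all sufficiently large $k$,
\[
\|x^{k+1}-x\|=(\rho_d+o(1))\|x^k-x\|,
\]
where the $o(1)$ term is bounded uniformly in $x$, $x^0$ and $k$.
\item[(b)] Suppose $\mu_d\ll s\le N$. Let $x\ne0$ be $s$-sparse, with any fixed support and magnitudes, and with independent uniform signs that are independent of $A$. With high probability, the iterates from $x^0=0$ satisfy $\|x^k-x\|\ge2^k\|x\|$ for all $k$.
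\end{enumerate}
\end{thm}

\begin{rem}
By conditioning, part (b) covers signals with random support and Gaussian entries, which are the test signals of \cite{JN}. Part (a) shows that the rate in \eqref{eq:JN} is lost even where recovery succeeds. The factor $2\delta$ can be made to tend to zero, whereas $\rho_d=\frac12,\frac13,\frac38,\dots$ is the probability that a random permutation of $d$ objects has no fixed point, and it tends to $1/e$.
\end{rem}

The proof uses three lemmas. The first describes the matrices $G_j$. Its counting part is a classical occupancy estimate.

\begin{lem}\label{lem:event}
Assume \eqref{eq:regime}. With high probability $n_j=0$ for all $j>d$, and for $1\le j\le d$,
\begin{equation}\label{eq:event}
n_j=(1+o(1))\frac{\mu_j}{j!},\qquad
\|G_j-n_jI\|_{[3s]}\le\sqrt{n_js\ell}+s\ell,\qquad
\|G_j\|_{[3s]}\le2(n_j+s\ell).
\end{equation}
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:event}]
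Let $X_j=\sum_{i\ge j}\binom ijn_i$ be the number of $j$-subsets of $[m]$ whose draws all coincide. Then $\E X_j=\binom mjN^{1-j}=(1+o(1))\mu_j/j!$, so $X_{d+1}=0$ with high probability. Disjoint subsets give independent events. Pairs of intersecting subsets whose union has size $u\ge j$ contribute at most $C\mu_u\le C\mu_j$ to the variance. Chebyshev's inequality therefore gives $X_j=(1+o(1))\mu_j/j!$ for $j\le d$. The first estimate follows from $X_j-(j+1)X_{j+1}\le n_j\le X_j$.

Next, let $G$ be the sum of $\phi\phi^T$ over $n\le N$ independent uniform rows of $\Phi$, and let $r=\min(3s,N)$. We claim that
\begin{equation}\label{eq:ERIP}
\E\|G-nI\|_{[r]}\le C\Big(\sqrt{nr\ln^4N}+r\ln^4N\Big).
\end{equation}
For $n\ge n'=\lceil4C_0r\ln^4N\rceil$, apply Lemma \ref{lem:RIP} with $\delta^2=C_0r\ln^4N/n$, and use $\|G-nI\|_{[r]}\le nr$ on the exceptional event. The case $n<n'$ follows from the case $n=n'$, because adding rows can only increase $\|G\|_{[r]}$.

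The expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement (\cite[Theorem 4]{Hoe}; see \cite{GN} for matrices). Given $n_j$, the rows of $B_j$ form a uniform $n_j$-subset of the rows of $\Phi$, so \eqref{eq:ERIP} holds for $G_j$. Markov's inequality gives the second estimate with probability $1-O(\ln^{-1/2}N)$. The third estimate follows from the second.
\end{proof}

The second lemma gives convergence. It allows small $\eta$, which we need in Section \ref{sec:opt}.

\begin{lem}\label{lem:conv}
Let $H$ be symmetric, let $0<\eta\le3/4$, and suppose $\varepsilon:=\|H-\eta I\|_{[3s]}\le\eta^2/6$. Then for all $s$-sparse $x$ and $x^0$, the iteration \eqref{eq:iter} satisfies
\[
\|x^k-x\|\le2\,(1+\eta^3/300)^{-k/2}\|x^0-x\|.
\]
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:conv}]
Let $f(z)=(z-x)^TH(z-x)$. Since $\varepsilon\le\eta/8$, every $s$-sparse $z$ satisfies
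\begin{equation}\label{eq:equiv}
\tfrac78\eta\|z-x\|^2\le f(z)\le\tfrac98\eta\|z-x\|^2.
\end{equation}
Put $u=x^k+H(x-x^k)$, $h=x^{k+1}-x^k$ and $v=x^{k+1}-x$. Expanding $\|x^{k+1}-u\|^2\le\|x^k-u\|^2$ gives $2\inner{H(x^k-x),h}\le-\|h\|^2$. This yields the usual descent inequality \cite{BE,CT},
\begin{equation}\label{eq:descent}
f(x^k)-f(x^{k+1})\ge(1-\eta-\varepsilon)\|h\|^2\ge\|h\|^2/7.
\end{equation}

We now bound $\|h\|$ from below. Let $T$ be the set of $s$ indices kept from $u$, let $S\supset\supp x$ have size $s$, and let $\Omega=S\cup T\cup\supp x^k$. We have
\[
u=x^{k+1}-\eta v+r,\qquad r=-(H-\eta I)v-(I-H)h,\qquad \|r_\Omega\|\le R:=\varepsilon\|v\|+\|h\|.
\]
On $T$ we have $u=x^{k+1}$, so $\|v_T\|\le R/\eta$. Since $|S\setminus T|=|T\setminus S|$, the choice of $T$ gives
\[
\|u_{S\setminus T}\|\le\|u_{T\setminus S}\|=\|v_{T\setminus S}\|\le R/\eta.
\]
On $S\setminus T$ we have $\eta v=r-u$, so $\|v_{S\setminus T}\|\le2R/\eta^2$. Hence $\|v\|\le3R/\eta^2\le\|v\|/2+3\|h\|/\eta^2$, that is, $\|h\|\ge\eta^2\|v\|/6$. Together with \eqref{eq:equiv} and \eqref{eq:descent}, this gives $f(x^k)\ge(1+\eta^3/300)f(x^{k+1})$. Iterating and using \eqref{eq:equiv} again proves the lemma.
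\end{proof}

The third lemma gives divergence. Linear instability alone does not suffice, since thresholding could remove the unstable component. We show that it cannot.

\begin{lem}\label{lem:div}
Let $B$ consist of distinct rows of $\Phi$, and let $I-H=\omega B^TB+F$ with $F$ symmetric and $|\omega|s\ge4+20\|F\|_{[3s]}$. Let $x\ne0$ be $s$-sparse, and suppose that
\begin{equation}\label{eq:cone}
|\omega|\sqrt s\,\|Bv\|\ge8\big(\|x\|+\|Fv\|_{(s)}\big)
\end{equation}
holds for $v=-x$. Then the iteration \eqref{eq:iter} from $x^0=0$ satisfies $\|x^k-x\|\ge2^k\|x\|$ for all $k$.
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:div}]
Suppose that $v=x^k-x$ satisfies \eqref{eq:cone}. Put $y=\omega B^TBv$ and $\nu=\nu_k=\|y\|_{(s)}$. Since $\|y\|=|\omega|\sqrt N\|Bv\|$, \eqref{eq:facts} gives $\nu\ge|\omega|\sqrt s\|Bv\|$. The next iterate is $z=T_s(y+r)$ with $r=x+Fv$, and both $\|r\|_{(s)}$ and $\|x\|$ are at most $\nu/8$. Writing $v'=z-x$, we obtain
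\[
\tfrac78\nu\le\|z\|\le\tfrac98\nu,\qquad \tfrac34\nu\le\|v'\|\le\tfrac54\nu.
\]
Since $\inner{y+r,z}=\|z\|^2$, we also have
\[
\inner{y,v'}\ge\|z\|\big(\|z\|-\nu/8\big)-\nu^2/8\ge\nu^2/2.
\]
On the other hand, $\inner{y,v'}=\omega\inner{Bv,Bv'}\le\nu\|Bv'\|/\sqrt s$. Therefore
\[
|\omega|\sqrt s\,\|Bv'\|\ge\tfrac12|\omega|s\,\nu\ge\big(2+10\|F\|_{[3s]}\big)\nu\ge8\big(\|x\|+\|Fv'\|_{(s)}\big).
\]
So $v'$ satisfies \eqref{eq:cone}, and $\nu_{k+1}\ge2\nu_k$. The claim follows from $\nu_0\ge8\|x\|$ and $\|x^{k+1}-x\|\ge\frac34\nu_k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:saw}]
We work on the event of Lemma \ref{lem:event}. Since $\gamma=1/q\to\infty$, we have $w_j=(1+o(1))(-1)^{j-1}/\mu_j$. Hence $\eta\to1-\rho_d\in[\frac12,\frac23]$.

(a) By \eqref{eq:event},
\[
\varepsilon=\|H-\eta I\|_{[3s]}\le C\sum_{j\le d}\Big(\sqrt{s\ell/\mu_j}+s\ell/\mu_j\Big)=o(1),
\]
so Lemma \ref{lem:conv} gives the first claim. For large $k$, the sets $T$ and $T'$ kept in forming $x^k$ and $x^{k+1}$ therefore both contain $\supp x$. Then $v=x^k-x$ is supported on $T$, and $x^{k+1}-x=((I-H)v)_{T'}$. Outside $\supp x$, the set $T'$ selects the largest entries of $(I-H)v$. Thus
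\[
(1-\eta-\varepsilon)\|v\|\le\|((I-H)v)_T\|\le\|((I-H)v)_{T'}\|\le(1-\eta+\varepsilon)\|v\|,
\]
which is the second claim.

(b) We apply Lemma \ref{lem:div} with $B=B_d$, $\omega=-w_d$ and $F=I-\sum_{j<d}w_jG_j$. Put $\Lambda=s/\mu_d\to\infty$. Then $|\omega|s=(1+o(1))\Lambda$, while \eqref{eq:event} gives $\|F\|_{[3s]}\le C(1+\Lambda q\ell)=o(\Lambda)$.

It remains to check \eqref{eq:cone}. Given $x$ and $n_j$, the quantity $\|B_jx\|^2$ is the sum of $n_j$ of the numbers $\inner{\phi_i,x}^2$, sampled without replacement. Its mean is $n_j\|x\|^2$. Its variance is at most $n_jN^{-1}\sum_i\inner{\phi_i,x}^4$, whose average over the signs is at most $3n_j\|x\|^4$. By Chebyshev's inequality, with high probability
\[
\tfrac12n_j\|x\|^2\le\|B_jx\|^2\le2n_j\|x\|^2\qquad(1\le j\le d).
\]
For $v=-x$, the left side of \eqref{eq:cone} is then at least $c\sqrt\Lambda\|x\|$. By \eqref{eq:facts} and \eqref{eq:event},
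\[
\|Fx\|_{(s)}\le\|x\|+\sum_{j<d}|w_j|\,\|G_j\|_{[s]}^{1/2}\|B_jx\|\le C\big(1+\sqrt{\Lambda q\ell}\big)\|x\|=o(\sqrt\Lambda)\|x\|.
\]
So \eqref{eq:cone} holds for large $N$.
\end{proof}

\subsection{Random Trigonometric Samples}

We next turn to a BOS whose rows are almost surely distinct. Here there is no range of exponents in which the step size $N/m$ is safe.

\begin{thm}\label{thm:trig}
Fix $\alpha\in(0,1)$, and let $A$ consist of $m=\lceil N^\alpha\rceil$ trigonometric samples. Run KZIHT with $s=1$, $\gamma=N/m$ and $x^0=0$. Use either one permutation chosen independently of $A$, or an independent uniform permutation in each epoch. With probability $1-O(1/\ln N)$, for every nonzero $1$-sparse $x\in\mathbb C^N$,
\[
\|x^k\|\ge2^k\|x\|\qquad\text{for all }k\ge1.
\]
\end{thm}

The inner products of the rows are given by $K(t)=m^{-1}\sum_{n=0}^{N-1}e^{2\pi\mathrm{i}nt}$. Let $|t|$ be the distance from $t$ to $\mathbb Z$. From $|K(t)|=|\sin\pi Nt|/(m|\sin\pi t|)\le N/m$ we get
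\begin{equation}\label{eq:kernel}
\frac{|\sin\pi Nt|}{\pi m|t|}\le|K(t)|\le\frac1{2m|t|},\qquad \int_0^1|K(t)|\,dt\le\frac{2\ln N}m.
\end{equation}
Call a sequence $(t_1,\dots,t_m)$ \emph{explosive} if, for all complex $f_1,\dots,f_m$ with $1\le|f_j|\le2$, the solution of
\begin{equation}\label{eq:res}
r_j=f_j-\sum_{i<j}K(t_j-t_i)\,r_i
\end{equation}
satisfies $\max_j|r_j|\ge10m$.

\begin{lem}\label{lem:chain}
A sequence of $m=\lceil N^\alpha\rceil$ independent uniform points is explosive with probability $1-O(\ln^{-2}N)$.
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:chain}]
Fix an integer $L\ge6$ with $\alpha(1+2/L)<1$, and put
\[
\epsilon=\frac1{8L},\qquad m_0=\Big\lfloor\frac m{\ln^3N}\Big\rfloor,\qquad m_1=\Big\lfloor\frac{\alpha\epsilon m}2\Big\rfloor,\qquad Y=20(4\pi)^Lm.
\]
A tuple of indices $i_0\le m_0<i_1<\dots<i_L\le m_1$ is a \emph{chain} if its gaps have the form $t_{i_h}-t_{i_{h-1}}=1/(my_h)$ modulo $1$, where
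\[
m^{1/(2L)}\le y_h\le m^{2/L},\qquad \Big|\sin\frac{\pi N}{my_h}\Big|\ge\frac12\quad(1\le h\le L),\qquad y_1\cdots y_L\ge Y.
\]

\emph{Step 1: there are many chains.} Let $Z$ be the number of chains. The gaps of a fixed tuple are independent and uniform. Call an integer $u$ admissible if $[2^u,2^{u+1}]\subset[m^{1/(2L)},m^{2/L}]$. For such $u$, the gaps with $y_h\in[2^u,2^{u+1})$ form an interval of length $2^{-u-1}/m\ge1/N$. The sine condition holds on at least a third of this interval.

There are at least $c\ln^{L-1}N$ vectors $(u_1,\dots,u_L)$ of admissible integers with sum $\lceil\log_2Y\rceil$. Indeed, $u_1,\dots,u_{L-1}$ may be chosen freely within $(\log_2m)/(4L^2)$ of $(\log_2m)/L$. A fixed tuple is thus a chain with probability at least $cm^{-L-1}\ln^{L-1}N$. There are at least $cm^{L+1}/\ln^3N$ tuples, so
\[
\E Z\ge c\ln^{L-4}N\ge c\ln^2N.
\]

Disjoint tuples give independent events. Condition on the points of one chain, and consider another tuple that meets it and has $u\ge1$ new indices. That tuple can be a chain only if its new points lie within $Lm^{-1-1/(2L)}$ of a shared point. The expected number of such chains is at most $C\sum_{u=1}^Lm^{-u/(2L)}=o(1)$. Hence $\operatorname{Var}Z\le2\E Z$, and $Z>\E Z/2$ with probability $1-O(\ln^{-2}N)$.

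\emph{Step 2: the other points rarely interfere.} For a chain with index set $I$, let $J=[m_1]\setminus I$. For $i\in I$, define
\[
W_i=\sum_{u\ge1}\ \sum_{\substack{j_1<\dots<j_u<i\\ j_1,\dots,j_u\in J}}|K(t_i-t_{j_u})|\prod_{a=2}^u|K(t_{j_a}-t_{j_{a-1}})|.
\]
Call the chain \emph{clean} if $W_{i_0}\le1/4$, if $W_i\le m^{2\epsilon}$ for all $i\in I$, and if $|t_i-t_j|\ge m^{-1-\epsilon}$ for all $i\in I$ and $j\in J$.

Given the points of the chain, the points indexed by $J$ are independent and uniform. By \eqref{eq:kernel}, the conditional expectation of $W_i$ is at most $\exp(2i\ln N/m)-1$. This is $O(\ln^{-2}N)$ for $i=i_0$, and at most $m^\epsilon$ for all $i\in I$. The distance condition fails with probability $O(m^{-\epsilon})$. So the expected number of chains that are not clean is $O(\ln^{-2}N)\,\E Z$. By Markov's inequality and Step 1, a clean chain exists with probability $1-O(\ln^{-2}N)$.

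\emph{Step 3: the solution grows along a clean chain.} In equation \eqref{eq:res} for an index $i\in I$, substitute repeatedly for every $r_j$ with $j\in J$. Each new term follows a decreasing path $i>j_u>\dots>j_1$ through $J$. It ends either in $f_{j_1}$ or in $K(t_{j_1}-t_{i'})r_{i'}$ with $i'\in I$ and $i'<j_1$. Since $|K(t_{j_1}-t_{i'})|\le m^\epsilon$, we get
\begin{equation}\label{eq:elim}
\Big|r_{i_h}-f_{i_h}+\sum_{a<h}K(t_{i_h}-t_{i_a})r_{i_a}\Big|\le W_{i_h}\Big(2+m^\epsilon\sum_{a<h}|r_{i_a}|\Big).
\end{equation}
In particular $|r_{i_0}|\ge1/2$. We show by induction on $h\ge1$ that $|r_{i_h}|\ge y_h|r_{i_{h-1}}|/(4\pi)$.

By \eqref{eq:kernel}, the term $a=h-1$ on the left of \eqref{eq:elim} has modulus at least $y_h|r_{i_{h-1}}|/(2\pi)$. For $a<h-1$, we have $|K(t_{i_h}-t_{i_a})|\le y_h/2$ because the gaps are positive with sum $o(1)$, and $|r_{i_a}|=o(|r_{i_{h-1}}|)$ by induction. Finally, $f_{i_h}$ and the right side of \eqref{eq:elim} are $O(m^{3\epsilon})|r_{i_{h-1}}|$, and $m^{3\epsilon}=o(y_h)$. This completes the induction for large $N$. We conclude that $|r_{i_L}|\ge\frac12(4\pi)^{-L}Y=10m$.
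\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:trig}]
Consider the epoch that starts at $x^k$, and label the points in the order in which they are visited. Let $v=x^k-x$, and let $r_j$ be $A_j$ applied to the error just before the $j$-th KZ iteration. That iteration subtracts $r_jA_j^*/m$ from the error. Hence the $r_j$ solve \eqref{eq:res} with $f_j=A_jv$, and the error $v'$ at the end of the pass satisfies
\begin{equation}\label{eq:energy}
\|v'\|^2=\|v\|^2+\frac{N-2m}{m^2}\sum_j|r_j|^2,\qquad \|x^{k+1}\|=\|x+v'\|_\infty\ge\frac{\|v'\|}{\sqrt N}-\|x\|.
\end{equation}

Suppose that $x^k=0$ or $\|x^k\|\ge3\|x\|$, and put $\sigma=\big|\|x^k\|-\|x\|\big|$. Both vectors are $1$-sparse, so $\sigma\le|f_j|\le2\sigma$. If the order is explosive, then $\max_j|r_j|\ge10m\sigma$, and \eqref{eq:energy} gives, for large $N$,
\begin{equation}\label{eq:gain}
\|x^{k+1}\|\ge5\sigma-\|x\|\ge3\max(\|x^k\|,\|x\|).
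\end{equation}
For an arbitrary order, \eqref{eq:energy} still gives
\begin{equation}\label{eq:loss}
\|x^{k+1}\|\ge\frac{\|x^k\|}{2\sqrt N}\ge\frac3N\|x^k\|\qquad\text{if }\|x^k\|\ge4\sqrt N\|x\|.
\end{equation}

Let $D_k$ count the orders among the first $k$ that are not explosive. Their indicators form a stationary sequence, whose mean is $p=O(\ln^{-2}N)$ by Lemma \ref{lem:chain}. The maximal ergodic inequality states that $\mathbb P(\sup_kD_k/k>a)\le p/a$. So with probability $1-O(1/\ln N)$ we have $D_k\le k/(4\ln N)$ for all $k$. On this event, induction gives
\[
\|x^k\|\ge3^kN^{-D_k}\|x\|\ge2^k\|x\|\qquad(k\ge1).
\]
Indeed, $D_1=0$, so the induction hypothesis implies $\|x^k\|\ge3\|x\|$, and \eqref{eq:gain} applies to every explosive epoch. If epoch $k+1$ is not explosive, then $k+1\ge4\ln N$. In that case $2^k\ge4\sqrt N$, and \eqref{eq:loss} applies.
\end{proof}

\section{KZIHT With Optimal Step Size}\label{sec:opt}

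We return to subsampling with replacement and ask whether another step size restores the guarantee. Our lower bound excludes even the following weak property.

\begin{dfn}
The iteration \eqref{eq:iter} \emph{makes uniform progress} if there is a $k$ such that $\|x^k-x\|<\|x^0-x\|$ for all $s$-sparse $x$ and all $s$-sparse $x^0\ne x$.
\end{dfn}

Any bound $\|x^k-x\|\le C'\rho^k\|x^0-x\|$ that holds for all $s$-sparse $x$ and $x^0$ implies uniform progress, even if $C'$ and $\rho<1$ depend on $A$.

\begin{thm}\label{thm:opt}
Let $A$ be subsampled with replacement, assume \eqref{eq:regime} with $d\ge2$, and put
\[
s_*=m\,(m/N)^{2-2/d}.
\]
\begin{enumerate}
\item[(a)] Suppose $s\ell\ll s_*$, and let $\gamma=(N/m)^{1/d}$. With high probability, for all $s$-sparse $x$ and $x^0$ and all $k$,
\[
\|x^k-x\|\le2\exp\big(-ck\,(m/N)^{3-3/d}\big)\|x^0-x\|.
\]
\item[(b)] Suppose $s_*\ell\ll s\ll m/\ell$. With high probability, there is no $\gamma\in\R$ for which KZIHT makes uniform progress.
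\end{enumerate}
\end{thm}

In part (b), the step size and the row orders may depend on $A$. Combining Theorems \ref{thm:saw} and \ref{thm:opt} with \eqref{eq:JN} for $d=1$ gives the phase diagram.

\begin{cor}\label{cor:phase}
Let $m=\lceil N^\alpha\rceil$ and $s=\lceil N^\beta\rceil$ with $0\le\beta<\alpha<1$. Suppose that $1/(1-\alpha)$ is not an integer, and let $d$ be its integer part. With high probability, uniform progress holds for $\beta$ below, and fails for $\beta$ above, the threshold
\[
1-d(1-\alpha)\quad\text{for }\gamma=N/m,\qquad\qquad \alpha-2(1-1/d)(1-\alpha)\quad\text{for the best }\gamma.
\]
\end{cor}

The first few pieces are as follows.
\begin{center}
\begin{tabular}{lcccc}
\toprule
Range of $\alpha$ & $(0,\frac12)$ & $(\frac12,\frac23)$ & $(\frac23,\frac34)$ & $(\frac34,\frac45)$\\
\midrule
Without replacement \cite{JN} & $\alpha$ & $\alpha$ & $\alpha$ & $\alpha$\\
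With replacement, $\gamma=N/m$ & $\alpha$ & $2\alpha-1$ & $3\alpha-2$ & $4\alpha-3$\\
With replacement, best $\gamma$ & $\alpha$ & $2\alpha-1$ & $(7\alpha-4)/3$ & $(5\alpha-3)/2$\\
\bottomrule
\end{tabular}
\end{center}
Even the best threshold drops at every $\alpha=1-1/d$: from $\frac12$ to $0$, from $\frac13$ to $\frac29$, from $\frac5{12}$ to $\frac38$, and so on.

\begin{rem}[Separation from KZPT]
KZPT with period $m$ replaces $H$ by $\lambda H$. For $\gamma=1$ and $\lambda=N/m$ we have $\lambda H=m^{-1}\sum_jG_j$, so Lemma \ref{lem:event} gives $\|\lambda H-I\|_{[3s]}=o(1)$ whenever $s\ell\ll m$. The standard bound $\|x^{k+1}-x\|\le2\|\lambda H-I\|_{[3s]}\|x^k-x\|$, derived as in \cite[Section 3.1]{JN}, then gives linear convergence. Thus the second step size raises the threshold from $s_*$ to $m$, up to logarithmic factors.
\end{rem}

The lower bound rests on a deterministic lemma. It says that, if there is no false fixed point, then $H$ must be small on certain sparse vectors, in the Euclidean norm over all $N$ coordinates. By \eqref{eq:pyth}, different multiplicities cannot cancel in that norm.

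\begin{lem}\label{lem:nec}
Let $H$ be symmetric with all diagonal entries equal to $\eta$, and let $8\le s\le N/2$. Suppose that \eqref{eq:iter} makes uniform progress, and let $|S|=s$.
\begin{enumerate}
\item[(i)] All eigenvalues of $H_{SS}$ lie in $(0,2)$. In particular $\eta>0$.
\item[(ii)] Suppose $\eta<1/2$, and let $y\in\{0,\pm1\}^N$ have support $S$. There are a set $T$ with $|T|=s$ and $|T\cap S|=\lfloor s/8\rfloor$, and a vector $v$ that agrees with $y$ outside $T$, such that
\begin{equation}\label{eq:nec}
(Hv)_T=0,\qquad \|Hv\|\le16\eta\Big(1+2\eta\sqrt{N/s}\Big)\|v\|.
\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:nec}]
(i) Let $\xi$, supported on $S$, be an eigenvector of $H_{SS}$ with eigenvalue $\theta$. Take $x=R\mathbf 1_S$ and $x^0=x+\xi$. For any given $k$ and large enough $R$, the first $k$ thresholding steps all keep $S$. Then $x^k-x=(1-\theta)^k\xi$, so uniform progress forces $|1-\theta|<1$.

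(ii) Let $r=\lfloor s/8\rfloor\ge s/16$. Minimize $(y-z)^TH(y-z)$ over all pairs $(T,z)$ with $|T|=s$, $|T\cap S|=r$ and $\supp z\subset T$. By (i), applied to each $T$, a minimizer exists. Put $v=y-z$ and $g=Hv$. Optimality in $z$ gives $g_T=0$.

We use the exchange argument of Beck and Eldar \cite[Theorem 2.4]{BE} separately inside and outside $S$. Let $i\in T$ and $j\notin T$ lie both in $S$ or both outside $S$. Setting $z_i$ to zero and $z_j$ to $\theta$ gives another feasible point. Every $2\times2$ principal submatrix of $H$ is positive definite with trace $2\eta$, so minimality implies
\[
0\le-2\theta g_j+2\eta(z_i^2+\theta^2).
\]
Taking $\theta=g_j/(2\eta)$ yields $|g_j|\le2\eta|z_i|$. Put $a=\min_{i\in T\setminus S}|z_i|$. Since $\|v\|^2\ge s-r\ge r$, we obtain
\begin{equation}\label{eq:swap}
\|g_{S^c}\|_\infty\le2\eta a,\qquad
\|g_S\|_\infty\le2\eta\min_{i\in T\cap S}|z_i|\le2\eta\Big(1+\frac{\|v\|}{\sqrt r}\Big)\le\frac{16\eta\|v\|}{\sqrt s}.
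\end{equation}

We claim that $a\le\|g_S\|_\infty$. Otherwise $a>\|g\|_\infty$, because $2\eta<1$. Consider the $s$-sparse vectors
\[
x=y+R\mathbf 1_{T\cap S},\qquad x^0=z+R\mathbf 1_{T\cap S}.
\]
Then $x-x^0=v\ne0$ and $x^0+H(x-x^0)=x^0+g$. For large $R$, all entries of $x^0$ on $T$ have magnitude at least $a$. Since $g_T=0$, it follows that $T_s(x^0+g)=x^0$. This fixed point contradicts uniform progress, which proves the claim.

Consequently $\|g\|\le(\sqrt s+2\eta\sqrt N)\|g_S\|_\infty$, and \eqref{eq:swap} gives \eqref{eq:nec}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:opt}]
We work on the event of Lemma \ref{lem:event}, which does not depend on $\gamma$. We have $w_1=\gamma/N$ and $|w_j|\le j|\gamma|(1+|\gamma|)^{j-1}/N$. Hence, whenever $|\gamma|q\to0$,
\begin{equation}\label{eq:eta}
|w_j|n_j=o(|\gamma|q)\quad(j\ge2),\qquad w_1n_1=(1+o(1))\gamma q,\qquad \eta=(1+o(1))\gamma q.
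\end{equation}
Also, $|w_j|=(1+o(1))|\gamma|^j/N$ whenever $|\gamma|\to\infty$.

(a) For $\gamma=q^{-1/d}$, \eqref{eq:eta} gives $\eta=(1+o(1))q^{1-1/d}$, so $\eta^2=(1+o(1))s_*/m$. Since $\gamma^2q\le1$ and $\gamma^d/N=1/m$, \eqref{eq:event} yields
\[
\|H-\eta I\|_{[3s]}\le C\sum_{j=1}^d\Big((\gamma^2q)^{j/2}\sqrt{\frac{s\ell}N}+\frac{\gamma^js\ell}N\Big)\le C\Big(\eta\sqrt{\frac{s\ell}m}+\frac{s\ell}m\Big)=o(\eta^2).
\]
Lemma \ref{lem:conv} proves the claim.

(b) Suppose that, for infinitely many $N$, some matrix in the event and some step size $\gamma$ give uniform progress. We derive a contradiction along this sequence. Let $\phi^T$ be a row of $B_d$, and put $S=[s]$ and $y=\phi_S$.

\emph{Step 1: the step size is small.} Put $\theta=|\gamma|q$. We claim that $\theta\ll\ell^{-1/2}$. If not, then $\theta\sqrt\ell$ is bounded below along a subsequence, and there $|\gamma|\gg\ell$. Since $y^TG_dy\ge\inner{\phi,y}^2=s^2$, Lemma \ref{lem:nec}(i) and \eqref{eq:event} give
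\[
2>\frac{|y^THy|}s\ge|w_d|s-2\sum_{j<d}|w_j|(n_j+s\ell)\ge\frac{\theta^ds}{2\mu_d}-C(1+\theta^d).
\]
We have $s/\mu_d\gg\ell s_*/\mu_d=\ell q^{-(d-1)(d-2)/d}\ge\ell^{d/2}$ for large $N$. Hence $\theta^d\le C\mu_d/s\ll\ell^{-d/2}$, a contradiction. So \eqref{eq:eta} applies. Since $\eta>0$, we have $\gamma>0$ and $\eta\sqrt\ell\to0$.

\emph{Step 2: the vector $v$ is aligned with $\phi$.} Take $T$ and $v$ from Lemma \ref{lem:nec}(ii), and note that $v$ is $2s$-sparse. Since $s\ell\ll m$, we have $\|w_1G_1-\eta I\|_{[3s]}=o(\eta)$. Now let $j\ge2$. If $n_j\ge s\ell$, then
\[
\|w_jG_jv\|_{(s)}\le4|w_j|n_j\|v\|=o(\eta)\|v\|.
\]
If $n_j<s\ell$, then \eqref{eq:facts}, \eqref{eq:pyth} and \eqref{eq:nec} give
\[
\|w_jG_jv\|_{(s)}\le2\sqrt{s\ell}\,|w_j|\|B_jv\|\le2\sqrt{\frac{s\ell}N}\,\|Hv\|\le C\eta\Big(\sqrt{\frac{s\ell}N}+\eta\sqrt\ell\Big)\|v\|=o(\eta)\|v\|.
\]
Thus $\|Hv-\eta v\|_{(s)}=o(\eta)\|v\|$. Since $(Hv)_T=0$, it follows that $\|v_T\|=o(\|v\|)$. Outside $T$ the vector $v$ equals $\phi_{S\setminus T}$, and $|S\setminus T|=(\frac78+o(1))s$. For large $N$ we therefore have $\|v\|\le\sqrt s$ and
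\[
\|B_dv\|\ge\inner{\phi,v}\ge|S\setminus T|-\sqrt s\,\|v_T\|\ge\tfrac12\sqrt s\,\|v\|.
\]
By \eqref{eq:event}, also $\|B_1v\|\ge\frac12\sqrt m\|v\|$.

\emph{Step 3: two incompatible constraints.} Insert these two bounds in \eqref{eq:pyth} and compare with \eqref{eq:nec}. This gives
\[
\max\big(\gamma\sqrt q,\ |w_d|\sqrt{Ns}\big)\le C\gamma q\Big(1+\gamma q\sqrt{N/s}\Big).
\]
Since $q\to0$, the first entry of the maximum forces $\gamma q\sqrt{N/s}\ge cq^{-1/2}\to\infty$. We may then absorb the $1$ on the right, and we obtain
\[
s\le C\gamma^2q^2m,\qquad |w_d|s\le C\gamma^2q^2.
\]
The first inequality and $s\gg s_*$ imply $\gamma\gg q^{-1/d}$. Hence $|w_d|\ge\gamma^d/(2N)$, and the second inequality gives
\[
s\le CNq^2\gamma^{2-d}\le CNq^{3-2/d}=Cs_*.
\]
This contradicts $s\gg s_*$.
\end{proof}

\section{Additional Related Work}\label{sec:related}

The closest work is \cite{JN}. Besides \eqref{eq:JN}, it proves convergence of KZPT for sub-Gaussian rows, using a very small $\gamma$ and a large $\lambda$. Suryanarayanan and Rebrova \cite{SR} extend the method to low-rank tensors, with a guarantee for i.i.d.\ sub-Gaussian measurements. We are not aware of an earlier analysis of KZIHT in either of the two models studied here.

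Kelner et al.\ \cite[Appendix A]{KLLST} show that an adversary can break IHT by duplicating one row many times. In our setting there is no adversary, no row occurs more than $d$ times, and the RIP holds. The failure comes from composing over-relaxed KZ iterations.

The descent inequality for IHT and the dependence of its fixed points on the step size are studied by Beck and Eldar \cite{BE} and by Cartis and Thompson \cite{CT}. Liu and Barber \cite{LB} and Axiotis and Sviridenko \cite{AS} design objectives on which hard thresholding stalls. Lemma \ref{lem:nec} instead looks for a false fixed point of a given matrix, by prescribing the overlap with the true support before applying the exchange argument of \cite{BE}. The dynamics in Lemma \ref{lem:div} are a perturbation of the truncated power method of Yuan and Zhang \cite{YZ}.

\section{Conclusions}\label{sec:concl}

Sampling without replacement is essential to the BOS guarantee for KZIHT. With replacement, the sparsity threshold is $m^d/N^{d-1}$ for the step size $N/m$ and $m(m/N)^{2-2/d}$ for the best step size, up to logarithmic factors. In both cases, more measurements can destroy the guarantee. For random trigonometric samples, the step size $N/m$ fails at sparsity one.

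Our results are asymptotic, and the constants in Theorem \ref{thm:trig} are far from practical. Theorems \ref{thm:saw}(b) and \ref{thm:trig} start from zero, whereas Theorem \ref{thm:opt}(b) uses other sparse starting points. We have not determined whether very small step sizes can exceed $s_*$ from the zero start, nor the best step size for trigonometric samples.

\end{document}
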